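\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTad}{\mathrm{OPT}^{\mathrm{ad}}}
\newcommand{\Rad}{R^{\mathrm{ad}}_T}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Ber}{\mathrm{Ber}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\title{Logarithmic Regret on Every Instance of\\ Bandit Max-Min Fair Allocation}
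\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \emph{bandit max-min fair allocation} problem of Harada, Ito and Sumita. Indivisible items with unknown random values are allocated for $T$ rounds under semi-bandit feedback, and the reward is the smallest cumulative utility of an agent. For fixed numbers of agents and items, their algorithm has regret $O(\sqrt T\ln T)$ against a benchmark that fixes all allocations in advance.
Our first contribution is an algorithm with regret $O(\ln T)$ on \emph{every} instance, against the best \emph{adaptive} policy that knows the value distributions. The constant depends on the instance, but no uniqueness or non-degeneracy is assumed. The proof shows that this policy earns $TP^*-\gamma\sqrt T\pm O(\ln T)$, where $P^*$ is the value of the linear relaxation and $\gamma$ is an explicit Gaussian expectation.
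Our second contribution is a pair of lower bounds. The order $\ln T$ is optimal. Moreover, logarithmic regret on every instance is incompatible with a worst-case bound of order $\sqrt T$, and one parameter of our algorithm traces the optimal trade-off in $T$ between the two guarantees, up to a factor $\sqrt{\ln T}$.
\end{abstract}

\section{Introduction}

This paper concerns the \emph{bandit max-min fair allocation} (BMMFA) problem, introduced by Harada, Ito and Sumita~\cite{HIS}. Their motivating example is a rental service that lends the same stock again and again, hears from each user only about the items she borrowed, and wants its least satisfied user to do well. How much does such a service lose by not knowing the tastes of its users?

There are $n$ agents, $m$ items and $T$ rounds. In each round, an algorithm gives every item to some agent. When agent $i$ gets item $e$, her utility increases by a fresh sample from an unknown distribution $D_{ie}$ on $[0,1]$, and the algorithm sees this sample. Its reward is the minimum of the $n$ utilities after the last round. The regret $R_T$ of~\cite{HIS} compares this reward with that of a sequence of allocations which is optimal for the mean values. The main theorem of~\cite{HIS} gives, for large $T$,
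\[
R_T=O\bigl(m\sqrt T\ln T/n+m\sqrt{T\ln(mnT)}\bigr),
\]
and it is accompanied by a lower bound of $\Omega(m\sqrt T/n)$.

These results leave two questions. (a) The hard instances in the lower bound change with $T$. Is a regret of order $\sqrt T$ necessary on any fixed instance? (b) The benchmark does not react to the realized values, so it cannot compensate an unlucky agent. An adaptive policy can, and we will see that this is often worth $\Omega(\sqrt T)$. Can a learning algorithm compete with the best adaptive policy? We write $\Rad$ for the regret against that policy, so that $R_T\le\Rad$.

\subsection{Our Contributions}

We give one algorithm, which knows only $n$, $m$ and $T$, such that
\[
R_T\le \Rad=O(\ln T)\qquad\text{on every instance}
\]
(Theorem~\ref{thm:main}). Ties, zero values and deterministic values are allowed, and the linear relaxation (LP) may have many optimal primal and dual solutions. We also determine the reward of the best adaptive policy up to $O(\ln T)$. If $n\ge2$ and no value is deterministic, then the algorithm outperforms the benchmark of~\cite{HIS}, with $R_T\le-\Omega(\sqrt T)$ (Corollary~\ref{cor:negative}).

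The algorithm has a parameter $B$ that limits exploration. For $B$ between roughly $\ln^2T$ and $T/\ln T$, its regret is $O(\sqrt B)$ on every fixed instance. For fixed $n$ and $m$, it is also $O(T\sqrt{\ln T/B})$ uniformly over the distributions. At the upper end of this range, we recover the order $\sqrt T\ln T$ of~\cite{HIS} in the worst case, and the regret remains $O(\ln T)$ whenever the primal or the dual optimum is unique.

The improvement is in the dependence on $T$ and in the benchmark. The constant in $O(\ln T)$ depends on the distributions and can be very large, which Section~\ref{sec:lower} shows to be unavoidable. Our uniform bound has a larger polynomial factor in $n$ and $m$ than that of~\cite{HIS}. We outline the techniques next.

\paragraph{Upper Bound}
When the dual optimum is not unique, even an informed policy may fall $\Theta(\sqrt T)$ short of the LP value. The shortfall depends on the variances of the values that the policy chooses to collect, so a good algorithm has to control variances as well as means. We show that the agents split into blocks such that only one weighted sum of the noise in each block matters, and that a single optimal LP solution minimizes the variances of all blocks simultaneously. Our algorithm maintains a set of fractional allocations that could be optimal for the remaining rounds. It explores while this set is too uncertain, and otherwise follows the member with the least estimated variance. It stays within $O(\ln T)$ of a hindsight LP that knows the algorithm's own noise. A Gaussian comparison then shows that the noise of any other policy is better by at most $O(\ln T)$.

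\paragraph{Lower Bound}
A change of measure in the style of Lai and Robbins~\cite{LR} shows that $\ln T$ cannot be improved. For the trade-off, we use an instance in which a deterministic allocation ties with a noisy one. Testing whether the noisy allocation is better by $\delta$ takes about $\delta^{-2}$ samples. The test costs nothing in mean utility, but it leaves an imbalance of order $1/\delta$ that cannot be repaired.

\subsection{Relation to Re-solving and Bandits with Knapsacks}

Re-solving an LP gives constant regret in several online allocation problems with known distributions, even when the LP is degenerate~\cite{BW,VB}. We take two ideas from Vera and Banerjee~\cite{VB}: rounding the re-solved LP to its largest coordinates, and charging each round against a hindsight LP, which they call compensated coupling. Balseiro and Xia~\cite{BX} obtain constant regret for the egalitarian welfare. In these models, the randomness of a round is seen before the decision and its law does not depend on the decision. In BMMFA, the distributions are unknown and the decision selects the noise. Variance considerations among optimal LP solutions, together with a Gaussian minimum over dual vertices, also appear in recent work on network revenue management~\cite{MNL}.

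Bandits with knapsacks~\cite{BKS} and bandits with concave rewards~\cite{AD} also couple the rounds, and have worst-case regret $\tilde O(\sqrt T)$. Logarithmic bounds for the former are known under structural conditions, such as a non-degenerate LP, deterministic consumption, or a single resource~\cite{FJ,SS,LSY}. We need no such condition, because we use the bipartite structure of allocations and the independence of the values.

\subsection{Other Related Work}

Kawase and Sumita~\cite{KS} study online max-min fair allocation when the values are revealed before each decision. Wang, Zhang and Li~\cite{WZL} prove logarithmic regret for max-min fair multi-player bandits, where the target is one fixed matching and cumulative utilities need not be balanced. Fair division with bandit feedback has also been studied for the Nash welfare~\cite{YKAI} and under proportionality constraints~\cite{SZ}.

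\section{Model}\label{sec:model}

We use the model of~\cite{HIS}. An \emph{instance} consists of agents $[n]$, a set $M$ of $m$ items, and distributions $D_{ie}$ on $[0,1]$ with means $\mu_{ie}$ and variances $\sigma_{ie}^2$. The horizon $T\ge2$ is known and is not part of the instance. Let
\[
\cX=\Bigl\{x\in\R_{\ge0}^{n\times m}:\sum_{i}x_{ie}=1\text{ for all }e\in M\Bigr\},\qquad \cA=\cX\cap\{0,1\}^{n\times m}.
\]
For $n\times m$ matrices $\nu$ and $y$, define $\nu[y]\in\R^n$ by $\nu[y]_i=\sum_e\nu_{ie}y_{ie}$, and let $\nu\cdot y=\sum_{i,e}\nu_{ie}y_{ie}$. The norm $\|\cdot\|$ is the largest absolute entry, and $\dist$ is the associated distance. Inequalities, square roots and positive parts are taken entrywise.

The values $v^t_{ie}\sim D_{ie}$ are independent over all $i$, $e$ and $t$. In round $t$, an algorithm picks $a^t\in\cA$ and then sees $v^t_{ie}$ for the pairs with $a^t_{ie}=1$. Put
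\[
U^t=\sum_{\tau<t}v^\tau[a^\tau],\qquad \xi^t=\sum_{\tau=t}^T(v^\tau-\mu)[a^\tau],\qquad \xi=\xi^1,\qquad N=\sum_{t=1}^Ta^t .
\]
Thus $U^t$ is the utility vector before round $t$, and $\xi^t$ is the noise still to come. The reward is
\[
\ALG=\min_iU^{T+1}_i=\min_i(\xi+\mu[N])_i .
\]

Let $\OPT$ be the reward of any fixed sequence of allocations that maximizes $\min_i\mu[N]_i$. A \emph{policy} is a possibly randomized rule that knows the distributions and chooses $a^t$ after seeing all of $v^1,\dots,v^{t-1}$. Let $\OPTad$ be the supremum of the expected reward over policies. We define
\[
R_T=\E[\OPT-\ALG],\qquad \Rad=\OPTad-\E[\ALG].
\]
Fixed sequences and algorithms are policies, so $\Rad\ge\max\{R_T,0\}$.

\paragraph{The linear relaxation}
For initial utilities $u\in\R^n$ and $s\ge0$ remaining rounds, LP duality gives
\begin{equation}\label{eq:LP}
\phi(u,s)\coloneqq\max_{y\in s\cX}\min_i(u+\mu[y])_i=\min_{q\in\Delta_n}\bigl(q\cdot u+sf(q)\bigr),\qquad f(q)\coloneqq\sum_e\max_iq_i\mu_{ie},
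\end{equation}
where $\Delta_n$ is the probability simplex. Let $P^*=\phi(0,1)\le m/n$, and let $X^*\subseteq\cX$ and $Q^*\subseteq\Delta_n$ be the polytopes of primal and dual optima for $(u,s)=(0,1)$. Every policy has expected reward at most $\min_i\mu[\E N]_i$, so $\OPTad\le TP^*$.

The function $f$ is piecewise linear, so the minimum in~\eqref{eq:LP} is attained on a finite set that does not depend on $(u,s)$. On the points of this set outside $Q^*$, the value of $f$ exceeds $P^*$ by a positive constant. Hence there is $c_0>0$ such that
\begin{equation}\label{eq:local}
\phi(u,s)\le sP^*+\min_{q\in Q^*}q\cdot u,\qquad\text{with equality if }\|u\|\le c_0s .
\end{equation}

For $y\in s\cX$, let $\gap(y;u,s)=\phi(u,s)-\min_i(u+\mu[y])_i$. Given a cost matrix $\omega\ge0$, let $\psi_\omega(u,s)$ be the minimum of $\omega\cdot y$ over all $y\in s\cX$ with zero gap, and let $F_\omega(u,s)$ be the set of minimizers. In particular, $F_0(u,s)$ is the whole optimal set. The next lemma is a standard consequence of Hoffman's error bound; see also~\cite{MS}.

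\begin{lemma}\label{lem:stable}
There is $H\ge1$, depending only on $\mu$ and $\omega$, such that for all $u,u'\in\R^n$, $s\ge0$ and $y\in s\cX$:
\begin{enumerate}
\item[(a)] $\dist(y,F_\omega(u,s))\le H\max\{\gap(y;u,s),\ \omega\cdot y-\psi_\omega(u,s)\}$;
\item[(b)] if $y\in F_\omega(u,s)$, then $\dist(y,F_\omega(u',s))\le H\|u-u'\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Hoffman's bound~\cite{Hoffman} states that for every matrix $A$ there is $H_A$ such that $\dist(y,\{y':Ay'\le b\})\le H_A\|(Ay-b)_+\|$ for all $y$ and all $b$ for which the set is nonempty. The set $F_\omega(u,s)$ is described by $y\in s\cX$, $\mu[y]_i\ge\phi(u,s)-u_i$ for all $i$, and $\omega\cdot y\le\psi_\omega(u,s)$. Only the right-hand sides depend on $(u,s)$, which proves (a).

For (b), let $\epsilon=\|u-u'\|$. Replacing $u$ by $u'$ changes every gap by at most $2\epsilon$. By (a) with the zero cost matrix, a point of $F_\omega(u',s)$ is within $O(\epsilon)$ of $F_0(u,s)$. Hence $\omega\cdot y=\psi_\omega(u,s)\le\psi_\omega(u',s)+O(\epsilon)$. Now apply (a) to $y$ at $u'$, and enlarge $H$.
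\end{proof}

\paragraph{Blocks}
Let $E$ be the union of the supports of the members of $X^*$. By convexity, some $x^\circ\in X^*$ has support $E$. Since $f(q)\ge q\cdot\mu[x^\circ]\ge P^*$, a vector $q\in\Delta_n$ lies in $Q^*$ if and only if
\begin{equation}\label{eq:CS}
q_i=0\ \text{ whenever }\mu[x^\circ]_i>P^*,\qquad q_j\mu_{je}\le q_i\mu_{ie}\ \text{ for all }(i,e)\in E,\ j\in[n].
\end{equation}

Consider any $E'\subseteq[n]\times M$ and a matrix $\nu$ that is positive on $E'$. View $E'$ as a bipartite graph on $[n]\cup M$, and fix a spanning tree of each component by a rule that depends only on $E'$. Call the smallest agent of a component its \emph{root}. Define $\pi(E',\nu)\in\R^n_{>0}$ by requiring that $\pi_i=1$ at the roots, and that $\pi_i\nu_{ie}=\pi_j\nu_{je}$ whenever $(i,e)$ and $(j,e)$ are tree edges. Each $\pi_i$ is a product of ratios of entries of $\nu$.

Let $E^+=\{(i,e)\in E:\mu_{ie}>0\}$ and $\pi=\pi(E^+,\mu)$. The components of $E^+$ partition the agents into \emph{blocks} $A_1,\dots,A_k$. By~\eqref{eq:CS}, every $q\in Q^*$ satisfies $q_i=\lambda_c(q)\pi_i$ for $i\in A_c$, where $\lambda_c(q)\in[0,1]$ is the entry of $q$ at the root of $A_c$. Therefore
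\begin{equation}\label{eq:g}
\min_{q\in Q^*}q\cdot\xi=g(Y),\qquad\text{where}\quad Y_c\coloneqq\sum_{i\in A_c}\pi_i\xi_i,\quad g(z)\coloneqq\min_{q\in Q^*}\lambda(q)\cdot z\quad(z\in\R^k).
\end{equation}
We measure the variance of block $c$ by
\[
S_c(y)=\sum_{i\in A_c}\pi_i^2\,\sigma^2[y]_i,\qquad V_c=\min_{x\in X^*}S_c(x).
\]
Finally, let $w_{ie}=\pi_i^2\sigma_{ie}^2$ for $(i,e)\in E^+$, and $w_{ie}=0$ otherwise. The single cost matrix $w$ minimizes all block variances at once.

\begin{lemma}\label{lem:blocks}
Every $x\in F_w(0,1)$ satisfies $S_c(x)=V_c$ for all $c$.
\end{lemma}
\begin{proof}
As $\mu_{ie}=0$ implies $\sigma_{ie}=0$, only pairs in $E^+$ contribute to the utilities and variances of a member of $X^*$. In particular, $w\cdot x=\sum_cS_c(x)$ on $X^*$. Suppose that $S_c(x')<S_c(x)$ for some $x'\in X^*$. For the items in the component of $A_c$, replace the columns of $x$ by those of $x'$. The agents of $A_c$ now have their utilities and variances under $x'$, and the other agents keep those under $x$. The result lies in $X^*$ and has smaller cost than $x$, a contradiction.
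\end{proof}

Throughout, $Z$ is a standard Gaussian vector of the appropriate dimension, independent of everything else. Call $h\colon\R^k\to\R$ \emph{admissible} if it is concave and $1$-Lipschitz in each coordinate, as $g$ is. For $z\in\R^k$ and $d\in\R^k_{\ge0}$, let $\Gamma_h(z,d)=\E\,h\bigl((z_c+\sqrt{d_c}Z_c)_c\bigr)$. For admissible $h$, this is non-increasing in $d$ by Jensen's inequality, and
\begin{equation}\label{eq:GammaLip}
|\Gamma_h(z,d)-\Gamma_h(z,d')|\le\sum_c\bigl|\sqrt{d_c}-\sqrt{d'_c}\bigr| .
\end{equation}
The second-order constant of the instance is
\begin{equation}\label{eq:gamma}
\gamma\coloneqq\min_{x\in X^*}\E\Bigl[\max_{q\in Q^*}\sum_iq_i\sqrt{\sigma^2[x]_i}\,Z_i\Bigr]=-\Gamma_g(0,V).
\end{equation}
For the equality, grouping the agents by blocks shows that the expectation is $-\Gamma_g(0,S(x))$. Then use monotonicity and Lemma~\ref{lem:blocks}.

\section{Algorithm}\label{sec:algorithm}

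Let $L=\ln(3mnT)$, and let $s_t=T-t+1$ be the number of remaining rounds. If the pair $(i,e)$ has been observed $l\ge1$ times, let $\hat\mu_{ie}$ be the average of the observations, let $\hat\sigma^2_{ie}$ be the average of their squares minus $\hat\mu_{ie}^2$, and let $r_{ie}=\min\{1,\sqrt{L/l}\}$. For an unobserved pair, let $\hat\mu_{ie}=\hat\sigma_{ie}^2=0$ and $r_{ie}=1$.

In round $t$, we use the tolerance $\eta_t=\sqrt{L/\min\{B,s_t\}}$ and the set of \emph{plausible} fractional allocations
\begin{equation}\label{eq:K}
\begin{split}
\cK_t&=\Bigl\{x\in\cX:\ \min_i\bigl(U^t/s_t+(\hat\mu+r)[x]\bigr)_i\ge\underline P_t-2m\eta_t\Bigr\},\\
\underline P_t&=\max_{x\in\cX}\min_i\bigl(U^t/s_t+(\hat\mu-r)[x]\bigr)_i .
\end{split}
\end{equation}
This is a nonempty polytope. The slack $2m\eta_t$ leaves room for the future noise.

Algorithm~\ref{alg} weights the uncertainty of each pair by the largest share that the pair has in a plausible allocation. If some weighted uncertainty exceeds the tolerance, the algorithm samples that pair. Otherwise it minimizes an estimate of the cost $w$ over $\cK_t$. It solves at most $mn+2$ linear programs with $O(mn)$ variables and constraints per round. Ties are broken arbitrarily.

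\begin{algorithm}[tb]
\caption{Variance-minimizing allocation}\label{alg}
\textbf{Parameter}: a positive integer $B$.
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Form $\cK_t$ as in~\eqref{eq:K}, and compute $b_{ie}=\max_{x\in\cK_t}x_{ie}$ for all $(i,e)$.
\STATE Let $\rho_t=\max_{i,e}b_{ie}r_{ie}$, attained at $(i_t,e_t)$.
\IF{$\rho_t>\eta_t$ (\emph{exploration})}
\STATE Choose $x^t\in\cK_t$ with $x^t_{i_te_t}=b_{i_te_t}$, and give item $e_t$ to agent $i_t$.
\ELSE
\STATE (\emph{Exploitation}) In the first such round only, set $\hat E=\{(i,e):b_{ie}\ge L^{-1/4},\ \hat\mu_{ie}>0\}$ and $\hat\pi=\pi(\hat E,\hat\mu)$. Set $\hat w_{ie}=\hat\pi_i^2\hat\sigma^2_{ie}$ on $\hat E$, and $\hat w_{ie}=0$ elsewhere.
\STATE Choose $x^t\in\cK_t$ minimizing $\hat w\cdot x$.
\ENDIF
\STATE Give each unassigned item $e$ to an agent $i$ maximizing $x^t_{ie}$.
\STATE Observe the values, and update $\hat\mu$, $\hat\sigma^2$ and $r$.
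\ENDFOR
\end{algorithmic}
\end{algorithm}

In an exploration round, $r_{i_te_t}\ge\rho_t>\sqrt{L/B}$, so the pair $(i_t,e_t)$ has fewer than $B$ observations, and it receives one more. Hence
\begin{equation}\label{eq:explore}
\text{there are at most $mnB$ exploration rounds.}
\end{equation}

As usual, we regard the successive observations of a pair as an initial segment of an infinite i.i.d.\ sequence $v_{ie}^{(1)},v_{ie}^{(2)},\dots$. An execution is \emph{clean} if the following conditions hold.
\begin{enumerate}
\item[(C1)] For all $(i,e)$ and $l\le T$, the averages of the first $l$ terms and of their squares are within $\sqrt{L/l}$ of their expectations. If $\sigma_{ie}=0$, then all terms equal $\mu_{ie}$.
\item[(C2)] For all $t$, we have $\|\xi^t\|\le m\sqrt{s_tL}$.
\end{enumerate}
Each $\xi^t_i$ is a sum of $ms_t$ martingale differences, each confined to an interval of length one. By the Azuma--Hoeffding inequality and a union bound, an execution fails to be clean with probability at most $(4mnT+2nT)e^{-2L}\le1/(mnT)$. The bound for (C2) holds under every policy.

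\section{Regret Analysis}\label{sec:analysis}

This section proves our main theorem. Constants in $O(\cdot)$ and the meaning of ``large $T$'' depend on the instance, but not on $T$, $B$ or the policy.

\begin{theorem}\label{thm:main}
For every instance,
\[
\bigl|\OPTad-(TP^*-\gamma\sqrt T)\bigr|=O(\ln T),
\]
and Algorithm~\ref{alg} with $B=\lceil L^2\rceil$ satisfies
\[
R_T\le\Rad=O(\ln T).
\]
More generally, if $L^2\le B\le T/L$, then $\Rad=O(\sqrt B)$. If in addition $X^*$ or $Q^*$ is a single point, then $\Rad=O(\ln T)$.
\end{theorem}

Bounded horizons are absorbed in the constants, so we assume that $T$ is large and $L^2\le B\le T/L$. We fix one $H$ for which Lemma~\ref{lem:stable} holds with both $\omega=0$ and $\omega=w$.

The first lemma compares the block noise $Y$ with a Gaussian vector. Its proof, by Lindeberg's replacement method, is in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
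Let $h$ be admissible and let $d\in\R^k_{\ge0}$ be deterministic. Under every policy:
\begin{enumerate}
\item[(a)] $\E\,\Gamma_h\bigl(Y,(d-S(N))_+\bigr)\le\Gamma_h(0,d)+O(\ln(2+\|d\|))$;
\item[(b)] if $\Pr[S(N)\le d]\ge1-1/T$, then $\E\,h(Y)\ge\Gamma_h(0,d)-O(\ln(2+\|d\|))$.
\end{enumerate}
The same holds if $Y$ and $S$ are defined from any other fixed partition of the agents and positive weights.
\end{lemma}

We first bound the reward of an arbitrary policy. To have much less variance than $TV$, a policy must leave the optimal face, and this costs more than it gains.

\begin{lemma}\label{lem:opt}
It holds that $\OPTad\le TP^*-\gamma\sqrt T+O(L)$.
\end{lemma}
\begin{proof}
Fix a policy and write $\ALG$ for its reward. By Lemma~\ref{lem:stable}(a), there is a constant $H_1>0$ with $S_c(N)\ge TV_c-H_1\gap(N;0,T)$ for all $c$. Let $C_1=2m+\sum_c\sqrt{V_c}$ and $d_c=(TV_c-H_1C_1\sqrt{TL})_+$. We claim that, whenever $\|\xi\|\le m\sqrt{TL}$,
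\begin{equation}\label{eq:pathwise}
\ALG\le TP^*+\Gamma_g\bigl(Y,(d-S(N))_+\bigr).
\end{equation}
If $S(N)\ge d$, the right-hand side is $TP^*+g(Y)$, and the claim follows from $\ALG\le\phi(\xi,T)$, \eqref{eq:local} and~\eqref{eq:g}. Otherwise $\gap(N;0,T)\ge C_1\sqrt{TL}$, and so
\[
\ALG-TP^*\le\|\xi\|-C_1\sqrt{TL}\le-\|\xi\|-\sum_c\sqrt{TV_c}\le g(Y)-\sum_c\sqrt{d_c}.
\]
The claim then follows from~\eqref{eq:GammaLip}.

Both sides of~\eqref{eq:pathwise} are always $O(T)$ in absolute value, and the condition on $\xi$ fails with probability at most $1/T$. Lemma~\ref{lem:gauss}(a) thus gives $\E[\ALG]\le TP^*+\Gamma_g(0,d)+O(L)$. The difference $\sqrt{TV_c}-\sqrt{d_c}$ is zero if $V_c=0$, and at most $H_1C_1\sqrt{L/V_c}$ otherwise. By~\eqref{eq:GammaLip} and~\eqref{eq:gamma}, $\Gamma_g(0,d)\le\Gamma_g(0,TV)+O(\sqrt L)=-\gamma\sqrt T+O(\sqrt L)$.
\end{proof}

We turn to Algorithm~\ref{alg}. Let $z^t=U^t+\xi^t$. The hindsight LP of round $t$ is $\phi(z^t,s_t)$. It depends on the future, but we only use it in pathwise arguments. Since $z^1=\xi$, $z^{t+1}=z^t+\mu[a^t]$ and $\phi(z^{T+1},0)=\ALG$, we have
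\begin{equation}\label{eq:telescope}
\gap(N;\xi,T)=\phi(\xi,T)-\ALG=\sum_{t=1}^T\ell_t,
\end{equation}
where
\begin{equation}\label{eq:loss}
\ell_t\coloneqq\phi(z^t,s_t)-\phi(z^{t+1},s_t-1)=\min\{\gap(y;z^t,s_t):y\in s_t\cX,\ y\ge a^t\}.
\end{equation}
Taking $y=(1-1/s_t)y^*+a^t$ with $y^*\in F_0(z^t,s_t)$ shows that $0\le\ell_t\le m$.

Let $\epsilon_t=\max\{\eta_t,\rho_t\}$. Put $(\zeta_t,\theta_t)=(r_{i_te_t},\,b_{i_te_t}/n)$ in an exploration round, and $(\zeta_t,\theta_t)=(\eta_t,\,1/n)$ in an exploitation round. The largest entry of each column of $x^t$ is at least $1/n$, and $s_t\epsilon_t\ge\sqrt{s_tL}\ge1$. Hence, in both cases,
\begin{equation}\label{eq:theta}
x^t\ge\theta_ta^t,\qquad \epsilon_t=n\zeta_t\theta_t,\qquad s_t\theta_t\ge\frac1{n\zeta_t}.
\end{equation}

\begin{lemma}\label{lem:sandwich}
For any $B$ and $T$, in every round of a clean execution, $F_0(z^t,s_t)\subseteq s_t\cK_t$, and every $x\in\cK_t$ satisfies $\gap(s_tx;z^t,s_t)\le8ms_t\epsilon_t$.
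\end{lemma}
\begin{proof}
Drop the index $t$, and let $P=\phi(z,s)/s$. By (C1) and (C2), $\hat\mu-r\le\mu\le\hat\mu+r$ and $\|z-U\|/s\le m\eta$. Hence $\underline P\le P+m\eta$. If $sx^*\in F_0(z,s)$, then
\[
\min_i\bigl(U/s+(\hat\mu+r)[x^*]\bigr)_i\ge P-m\eta\ge\underline P-2m\eta,
\]
so $x^*\in\cK$. Every $x\in\cK$ satisfies $r[x]_i\le\sum_eb_{ie}r_{ie}\le m\rho$ for all $i$. Applied to $x^*$, this gives $\underline P\ge P-m\eta-2m\rho$. Applied to an arbitrary $x\in\cK$, it gives
\[
\min_i\bigl(z/s+\mu[x]\bigr)_i\ge\underline P-3m\eta-2m\rho\ge P-4m(\eta+\rho).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weights}
In a clean execution with $T$ large, $\hat E=E^+$ and $\|\hat w-w\|=O(L^{-1/2})$.
\end{lemma}
\begin{proof}
By~\eqref{eq:explore}, there is a first exploitation round $t$, and $t-1\le mnB=O(T/L)$. So $s_t\ge T/2\ge B$ and $\epsilon_t=\eta_t\le L^{-1/2}$. Also $\|z^t\|/s_t=O(L^{-1/2})$, by (C2) and $\|U^t\|\le m(t-1)$.

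By Lemmas~\ref{lem:stable}(b) and~\ref{lem:sandwich}, $x^\circ$ is within $O(L^{-1/2})$ of $\cK_t$. Thus $b_{ie}\ge x^\circ_{ie}/2>0$ on $E$. By Lemma~\ref{lem:sandwich}, every $x\in\cK_t$ has $\gap(x;0,1)=O(L^{-1/2})$, so it is within $O(L^{-1/2})$ of $X^*$ by Lemma~\ref{lem:stable}(a). Thus $b_{ie}=O(L^{-1/2})$ outside $E$. It follows that the test $b_{ie}\ge L^{-1/4}$ selects exactly $E$.

On $E$ we have $r_{ie}\le\eta_t/b_{ie}=O(L^{-1/2})$. By (C1), the errors of $\hat\mu_{ie}$ and $\hat\sigma^2_{ie}$ are $O(L^{-1/2})$ there, and $\hat\mu_{ie}=0$ if $\mu_{ie}=0$. So $\hat E=E^+$. Finally, $\pi(E^+,\cdot)$ is smooth near $\mu$, which gives the bound on $\hat w$.
\end{proof}

The next lemma separates two effects of exploration. Up to $mnB$ rounds may add variance, but only $O(L)$ rounds reduce the hindsight value. Let $K_0=L$ and $K_w=B$, where the subscript indicates the choice $\omega=0$ or $\omega=w$.

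\begin{lemma}\label{lem:track}
In a clean execution with $T$ large, $\ALG\ge TP^*+g(Y)-O(L)$. Moreover, $\dist(N,F_\omega(\xi,T))=O(K_\omega)$ for both choices of $\omega$.
\end{lemma}
\begin{proof}
Call round $t$ \emph{$\omega$-good} if some $y\in F_\omega(z^t,s_t)$ satisfies $y\ge a^t$. Let $\bar\zeta=1/(16mnH)$, and suppose that $\zeta_t\le\bar\zeta$. By Lemma~\ref{lem:sandwich} and~\eqref{eq:theta},
\[
H\gap(s_tx^t;z^t,s_t)\le8mnH\zeta_t\,s_t\theta_t\le s_t\theta_t/2,\qquad s_t\theta_t\ge2 .
\]
Lemma~\ref{lem:stable}(a) gives $y\in F_0(z^t,s_t)$ with $\|y-s_tx^t\|\le s_t\theta_t/2$. If $a^t_{ie}=1$, then $y_{ie}\ge s_t\theta_t/2\ge1$. So the round is $0$-good.

Suppose further that $t$ is an exploitation round. Then $s_tx^t$ minimizes the cost $\hat w$ over a superset of $F_0(z^t,s_t)$. By Lemma~\ref{lem:weights}, for large $T$,
\[
H\bigl(w\cdot s_tx^t-\psi_w(z^t,s_t)\bigr)\le2mHs_t\|\hat w-w\|\le\frac{s_t}{2n}=\frac{s_t\theta_t}2 .
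\]
The same argument now shows that the round is $w$-good.

Only $O(L)$ rounds have $\zeta_t>\bar\zeta$. Indeed, in such an exploration round, the pair $(i_t,e_t)$ has fewer than $L/\bar\zeta^2$ observations. In such an exploitation round we have $s_t<L/\bar\zeta^2$, because $\sqrt{L/B}\le\bar\zeta$ for large $T$. Together with~\eqref{eq:explore}, this shows that all but $O(K_\omega)$ rounds are $\omega$-good.

By~\eqref{eq:loss}, $\ell_t=0$ in a $0$-good round. So~\eqref{eq:telescope} gives $\gap(N;\xi,T)=O(L)$. As $\|\xi\|\le c_0T$ for large $T$, the first assertion follows from~\eqref{eq:local} and~\eqref{eq:g}. The second assertion for $\omega=0$ follows from Lemma~\ref{lem:stable}(a).

For $\omega=w$, write
\[
w\cdot N-\psi_w(\xi,T)=\sum_{t=1}^T\bigl(w\cdot a^t+\psi_w(z^{t+1},s_t-1)-\psi_w(z^t,s_t)\bigr).
\]
In a $w$-good round, the witness $y$ satisfies $y-a^t\in F_0(z^{t+1},s_t-1)$, so the summand is at most zero. In any other round, take $y\in F_w(z^t,s_t)$. The point $(1-1/s_t)y$ has cost at most $\psi_w(z^t,s_t)$, and its gap for $(z^{t+1},s_t-1)$ is at most $m$. It is therefore within $Hm$ of $F_0(z^{t+1},s_t-1)$, so the summand is at most a constant. The sum is thus at most $O(B)$, and Lemma~\ref{lem:stable}(a) completes the proof.
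\end{proof}

From now on, choose $\omega=0$ if $X^*$ is a single point and $\omega=w$ otherwise, and let $K=K_\omega$. By Lemma~\ref{lem:blocks}, in either case
\begin{equation}\label{eq:SV}
S(y)=TV\qquad\text{for all }y\in F_\omega(0,T).
\end{equation}
Lemmas~\ref{lem:track} and~\ref{lem:stable}(b) then show that a clean execution satisfies
\begin{equation}\label{eq:variance}
S_c(N)\le TV_c+\delta\ \text{ for all }c,\qquad\text{for a deterministic }\delta=O(K+\sqrt{TL}).
\end{equation}

If all $V_c$ are positive, then \eqref{eq:variance}, \eqref{eq:GammaLip} and Lemma~\ref{lem:gauss}(b) suffice to finish. If some $V_c$ is zero, this argument loses $\sqrt\delta$, which is of order at least $T^{1/4}$. The next two lemmas remove that loss. Call $q\in Q^*$ \emph{silent} if $V_c=0$ for every block with $\lambda_c(q)>0$.

\begin{lemma}\label{lem:silent}
There is a random variable $\Xi\ge0$ with $\E\,\Xi=O(\sqrt K)$ such that the following holds in a clean execution with $T$ large. If a silent $q$ minimizes $q\cdot\xi$ over $Q^*$, then $q\cdot\xi\ge-\Xi$.
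\end{lemma}
\begin{proof}
Let $I$ be the support of $q$, and let $M_I$ be the set of items $e$ with $\mu_{ie}>0$ for some $i\in I$. Write $F^I_\omega$ for the optimal sets of the sub-instance with agents $I$ and items $M_I$. There are finitely many sub-instances, so Lemma~\ref{lem:stable} holds for all of them with a common constant.

\begin{claim}\label{claim:restrict}
If $\phi(u,T)=TP^*+q\cdot u$, then $F^I_\omega(u_I,T)$ consists exactly of the restrictions to $I\times M_I$ of the members of $F_\omega(u,T)$.
\end{claim}
\begin{proof}
Every $y\in T\cX$ satisfies
\[
\min_{i\in I}(u+\mu[y])_i\le q\cdot u+q\cdot\mu[y]\le q\cdot u+Tf(q)=\phi(u,T).
\]
So the value of the sub-instance is at most $\phi(u,T)$. For $y\in F_0(u,T)$, equality holds throughout. Since $\max_iq_i\mu_{ie}>0$ for $e\in M_I$, such a $y$ gives the items of $M_I$ only to agents in $I$. These agents value no other item, so the value of the sub-instance equals $\phi(u,T)$. Consequently, $F_0(u,T)$ is the product of $F_0^I(u_I,T)$ with a set of choices for the remaining columns. A linear cost is minimized on the two factors separately.
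\end{proof}

By~\eqref{eq:local}, the claim applies to $u=\xi$ and to $u=0$. Call $(i,e)$ \emph{noisy} if $i\in I$ and $\sigma_{ie}>0$. All noisy pairs lie in $I\times M_I$. Since $q$ is silent, \eqref{eq:SV} and the claim for $u=0$ show that every member of $F^I_\omega(0,T)$ vanishes on the noisy pairs. By Lemma~\ref{lem:track}, the claim for $u=\xi$, and Lemma~\ref{lem:stable}(b) in the sub-instance, the restriction of $N$ is within $O(K+\|\xi_I\|)$ of $F^I_\omega(0,T)$. So the total number $J$ of observations of noisy pairs satisfies $J=O(K+\|\xi_I\|)$.

On the other hand, only noisy pairs contribute to $\xi_I$, so (C1) gives $\|\xi_I\|\le m\sqrt{LJ}$. Hence $J=O(K+\sqrt{LJ})$. As $L\le K$, this implies $J\le C_2K$ for a constant $C_2$ that does not depend on $I$. Therefore
\[
|q\cdot\xi|\le\|\xi_I\|\le\Xi\coloneqq\sum_{i\in[n],\,e\in M}\ \max_{l\le C_2K}\Bigl|\sum_{j=1}^l\bigl(v_{ie}^{(j)}-\mu_{ie}\bigr)\Bigr| ,
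\]
and $\E\,\Xi=O(\sqrt K)$ by Doob's $L^2$ inequality.
\end{proof}

Form a finite set $\Lambda\subseteq[0,1]^k$ as follows: each non-silent vertex $q$ of $Q^*$ contributes $\lambda(q)$, and each silent vertex contributes the zero vector. The function $\tilde g(z)=\min_{\lambda\in\Lambda}\lambda\cdot z$ is admissible. Let $G$ have independent coordinates $G_c\sim\mathcal N(0,V_c)$. For silent $q$ we have $\lambda(q)\cdot G=0$, so $\tilde g(G)=g(G)$ and $\E\,\tilde g(G)=-\gamma$. For $\tilde g$, additional noise has only a second-order effect.

\begin{lemma}\label{lem:smooth}
For all $\tau\ge0$, it holds that $\E\,\tilde g(G+\tau Z)\ge-\gamma-O(\tau^2)$.
\end{lemma}
\begin{proof}
We first show that the minimizer $\lambda^*$ of $\lambda\cdot G$ over $\Lambda$ is almost surely unique. Almost surely, any two vectors in $\Lambda\cup\{0\}$ that differ on a block with $V_c>0$ have different inner products with $G$. A tie can then occur only between $\lambda(q)$ and $\lambda(q')$ for distinct non-silent $q,q'\in Q^*$ that agree on all blocks with $V_c>0$, and in that case $g(G)\ne0$.

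The conditions~\eqref{eq:CS} are preserved by positive scaling and by the entrywise operations $\min$ and $\max$. The entries of $\min\{q,q'\}$ sum to some $\alpha_-\in(0,1)$, and those of $\max\{q,q'\}$ sum to some $\alpha_+>1$. Both vectors agree with $q$ on the blocks with $V_c>0$. After normalization, they are members of $Q^*$ with values $g(G)/\alpha_-$ and $g(G)/\alpha_+$. One of these is smaller than $g(G)$, which contradicts the definition of $g$. So $\lambda^*$ is unique.

Next,
\[
\tilde g(G+\tau Z)\ge\lambda^*\cdot(G+\tau Z)-\sum_{\lambda\in\Lambda\setminus\{\lambda^*\}}\bigl((\lambda^*-\lambda)\cdot(G+\tau Z)\bigr)_+ .
\]
The first term has expectation $-\gamma$, because $Z$ is independent of $G$. By uniqueness, the sum is at most
\[
\sum_{p\in\Lambda-\Lambda}\tau|p\cdot Z|\;\mathbf 1\bigl\{0<p\cdot G<\tau|p\cdot Z|\bigr\}.
\]
For each fixed $p$, the variable $p\cdot G$ is either almost surely zero or has a bounded density. Conditioning on $Z$ shows that each term has expectation $O(\tau^2)$.
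\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In a clean execution, take a vertex $q$ of $Q^*$ with $q\cdot\xi=g(Y)$. If $q$ is not silent, then $g(Y)\ge\tilde g(Y)$. If $q$ is silent, then $\tilde g\le0$, and Lemma~\ref{lem:silent} gives $g(Y)\ge-\Xi\ge\tilde g(Y)-\Xi$. In both cases, Lemma~\ref{lem:track} yields
\[
\ALG\ge TP^*+\tilde g(Y)-\Xi-O(L).
\]
In the other executions, which have probability at most $1/T$, this inequality fails by at most $O(T)$. By~\eqref{eq:variance}, Lemma~\ref{lem:gauss}(b) with $d_c=TV_c+\delta=O(T)$, and Lemma~\ref{lem:smooth},
\[
\E\,\tilde g(Y)\ge\sqrt T\;\E\,\tilde g\bigl(G+\sqrt{\delta/T}\,Z\bigr)-O(L)\ge-\gamma\sqrt T-O\bigl(\delta/\sqrt T+L\bigr).
\]
Since $K\le T$, we have $\delta/\sqrt T=O(\sqrt K+\sqrt L)$. Therefore
\begin{equation}\label{eq:final}
\E[\ALG]\ge TP^*-\gamma\sqrt T-O(L+\sqrt K).
\end{equation}
With Lemma~\ref{lem:opt}, this gives $\Rad=O(L+\sqrt K)$. This is $O(\sqrt B)$ in general, and $O(L)$ if $X^*$ is a single point. If $Q^*=\{q\}$, then $\E\,g(Y)=\E[q\cdot\xi]=0$, so Lemma~\ref{lem:track} and $\OPTad\le TP^*$ directly give $\Rad=O(L)$.

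Finally, take $B=\lceil L^2\rceil$. Then $\Rad=O(L)=O(\ln T)$. The expansion of $\OPTad$ follows from~\eqref{eq:final}, Lemma~\ref{lem:opt} and $\E[\ALG]\le\OPTad$.
\end{proof}

\subsection{A Distribution-Free Bound}

The same algorithm has a guarantee without instance-dependent constants.

\begin{theorem}\label{thm:uniform}
For every instance, every $T$ and every $B$, Algorithm~\ref{alg} satisfies
\[
\Rad\le8mnT\sqrt{L/B}+42(mn)^{3/2}\sqrt{TL}.
\]
\end{theorem}
\begin{proof}
We show that $\ell_t\le8mn\zeta_t$ in a clean execution. If $n\zeta_t\ge1$, this follows from $\ell_t\le m$. Otherwise $\alpha=1/(s_t\theta_t)\le1$ by~\eqref{eq:theta}. Take $y^*\in F_0(z^t,s_t)$ and $y=(1-\alpha)y^*+\alpha s_tx^t$. Then $y\ge a^t$. The gap is convex in $y$, so \eqref{eq:loss} and Lemma~\ref{lem:sandwich} give $\ell_t\le8m\alpha s_t\epsilon_t=8mn\zeta_t$.

Over the exploitation rounds, the $\zeta_t$ sum to at most $\sum_t\eta_t\le T\sqrt{L/B}+2\sqrt{TL}$. When a pair is explored for the $l$-th time, it has at least $l-1$ observations, so $\zeta_t\le\sqrt{2L/l}$. By the Cauchy--Schwarz inequality, the exploration rounds contribute at most $3\sqrt{mnTL}$. Now use~\eqref{eq:telescope}, $\phi(\xi,T)\ge TP^*-m\sqrt{TL}$ and $\OPTad\le TP^*$. Executions that are not clean add at most $TP^*/(mnT)\le1$.
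\end{proof}

\subsection{Outperforming the Non-Adaptive Benchmark}

Let $\mu_{\min}=\min_{i,e}\mu_{ie}$ and $\sigma_{\min}=\min_{i,e}\sigma_{ie}$. If $\sigma_{\min}>0$, then $\mu_{\min}$ and $P^*$ are positive too.

\begin{corollary}\label{cor:negative}
If $n\ge2$ and $\sigma_{\min}>0$, then Algorithm~\ref{alg} with $B=\lceil L^2\rceil$ satisfies
\[
R_T\le-\frac{\mu_{\min}\sigma_{\min}}{n}\sqrt{P^*T}+O(\ln T).
\]
\end{corollary}
\begin{proof}
Every agent belongs to a pair in $E$. So~\eqref{eq:CS} gives $q_i\ge\mu_{\min}/n$ for all $q\in Q^*$ and all $i$. By complementary slackness, $\mu[x]_i=P^*$ for all $x\in X^*$ and all $i$.

Let $N$ and $\xi$ now refer to the benchmark sequence. Rounding down a point of $TX^*$ and assigning the leftover copies arbitrarily shows that $\gap(N;0,T)\le m$. By Lemma~\ref{lem:stable}(a), $\|N-Tx\|=O(1)$ for some $x\in X^*$. Hence $\OPT\le TP^*+\min_i\xi_i+O(1)$. Let $W_i=\sqrt{\sigma^2[x]_i}\,Z_i$. Apply Lemma~\ref{lem:gauss}(a) with singleton blocks, unit weights, $h=\min$ and $d=\sigma^2[N]$. With~\eqref{eq:GammaLip}, we obtain
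\[
\E[\OPT]\le TP^*-\sqrt T\;\E\max_iW_i+O(L).
\]
Every $q\in Q^*$ satisfies $q\cdot W\le\max_iW_i-(\mu_{\min}/n)|W_1-W_2|$. Moreover, $\sigma^2[x]_i\ge\sigma_{\min}^2P^*$, so $\E|W_1-W_2|\ge\sigma_{\min}\sqrt{P^*}$. By~\eqref{eq:gamma}, $\E\max_iW_i\ge\gamma+\mu_{\min}\sigma_{\min}\sqrt{P^*}/n$. The result follows from~\eqref{eq:final}.
\end{proof}

\section{Lower Bound}\label{sec:lower}

This section shows that neither the rate in Theorem~\ref{thm:main} nor its combination with Theorem~\ref{thm:uniform} can be substantially improved in $T$. The algorithms may be randomized and may know $T$. In all instances below, agent $i$ has the deterministic value $1/2$ for item $i$.

\subsection{The Logarithm Is Necessary}

Let $n=m=2$. In the instance $\cJ$, the two off-diagonal values are zero. In the instance $\cJ'$, they have distribution $\Ber(3/4)$.

\begin{theorem}\label{thm:log}
For every algorithm and every $T\ge2$,
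\[
R_T(\cJ)\ge\frac{\ln T}{50}\qquad\text{or}\qquad R_T(\cJ')\ge\frac{T^{3/4}}{16}-\sqrt T .
\]
In particular, no algorithm has $R_T\le o(\ln T)$ on every instance.
\end{theorem}
\begin{proof}
Let $J$ be the number of off-diagonal assignments. On $\cJ$, we have $\OPT=T/2$, and the average utility is $T/2-J/4$. So $R_T(\cJ)\ge\E[J]/4$. If the first alternative fails, then the event $\{J\le0.16\ln T\}$ has probability at least $1/2$ by Markov's inequality.

Fix the internal randomness of the algorithm. Its history on $\cJ$ is then deterministic, and the same history occurs on $\cJ'$ with probability $4^{-J}$. So on $\cJ'$ the event has probability at least $\frac12 4^{-0.16\ln T}\ge\frac12T^{-1/4}$, and hence $\E[2T-J]\ge T^{3/4}/2$. The expected average utility on $\cJ'$ is $3T/4-\E[2T-J]/8$, and it bounds $\E[\ALG]$ from above. The benchmark on $\cJ'$ always uses the off-diagonal pairs. Its two utilities have mean $3T/4$ and variance at most $T/4$, so $\E[\OPT]\ge3T/4-\sqrt T$.
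\end{proof}

\subsection{The Trade-Off with Worst-Case Regret}

Let $n=m=4$. In the instance $\cI_\delta$, the pairs $(1,2)$, $(2,1)$, $(3,4)$ and $(4,3)$ have distribution $\Ber(1/2+\delta)$. We call these pairs \emph{coins}. All other off-diagonal values are zero.

\begin{theorem}\label{thm:tradeoff}
Let $1\le B\le T$ be an integer and let $\delta=1/(8\sqrt B)$. For every algorithm,
\[
\Rad(\cI_0)\ge\frac{\sqrt B}{40}\qquad\text{or}\qquad R_T(\cI_\delta)\ge\frac{T}{43\sqrt B}-\sqrt T .
\]
\end{theorem}
\begin{proof}
Order the observed coin tosses by round and item, and let $J$ be their number. Extend them to an infinite i.i.d.\ sequence. Given the internal randomness of the algorithm, $J$ is a stopping time for this sequence.

Suppose first that $\Pr[J\ge B]\ge1/2$ on $\cI_0$. Let $Y_1=\xi_1+\xi_2$ and $Y_2=\xi_3+\xi_4$. Each of the groups $\{1,2\}$ and $\{3,4\}$ values only its own two items, so $\ALG\le T/2+\min\{Y_1,Y_2\}/2$. The diagonal allocation earns $T/2$ surely. As $Y_1$ and $Y_2$ are centered, $\Rad\ge\E|Y_1-Y_2|/4$. Now $2(Y_1-Y_2)=W_J$, where $W$ is a simple symmetric random walk. Let $W'=W_{\min\{J,B\}}$. Optional stopping gives
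\[
\E|W_J|\ge\E|W'|,\qquad \E[W'^2]=\E\min\{J,B\}\ge B/2,\qquad \E[W'^4]\le\E[W_B^4]\le3B^2 .
\]
By H\"older's inequality, $\E|W'|\ge\E[W'^2]^{3/2}/\E[W'^4]^{1/2}\ge\sqrt B/5$. Hence $\Rad(\cI_0)\ge\sqrt B/40$.

Suppose instead that $\Pr[J<B]>1/2$ on $\cI_0$. This event depends only on the internal randomness and the first $B$ tosses. The Kullback--Leibler divergence of $\Ber(1/2)$ from $\Ber(1/2+\delta)$ is $-\frac12\ln(1-4\delta^2)\le4\delta^2$. By Pinsker's inequality, the event has probability at least $1/2-\sqrt{2B\delta^2}\ge1/4$ on $\cI_\delta$. There we get $\E[4T-J]\ge3T/4$. Bounding the minimum by the average,
\[
\E[\ALG]\le(1/2+\delta)T-\frac\delta4\,\E[4T-J]\le(1/2+\delta)T-\frac{T}{43\sqrt B}.
\]
The benchmark on $\cI_\delta$ always uses the coins. Its four utilities have mean $(1/2+\delta)T$ and variance at most $T/4$, so $\E[\OPT]\ge(1/2+\delta)T-\sqrt T$.
\end{proof}

For fixed $n$ and $m$, Theorems~\ref{thm:main} and~\ref{thm:uniform} give the pair of bounds $O(\sqrt B)$ and $O(T\sqrt{L/B})$ throughout the range $L^2\le B\le T/L$. By Theorem~\ref{thm:tradeoff}, this pair is optimal up to the factor $\sqrt L$. The theorem has two further consequences.

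First, consider any algorithm with a uniform bound $R_T=O(\sqrt T\ln T)$ on the instances $\cI_\delta$, such as the bound of~\cite{HIS}. Taking $B$ to be a small multiple of $T/\ln^2T$ shows that $\Rad(\cI_0)=\Omega(\sqrt T/\ln T)$. Thus Theorem~\ref{thm:main} cannot be obtained by a sharper analysis of such an algorithm.

Second, suppose that an algorithm has $\Rad(\cI_\delta)\le C(\delta)\ln T$ for all $\delta$ and all $T\ge2$, where $C(0)\ge1$. Taking $B=\lceil(41C(0)\ln T)^2\rceil$ gives $\delta=\Theta(1/\ln T)$ and $C(\delta)=\Omega(T/\ln^2T)$. So $C(\delta)\ge e^{\Omega(1/\delta)}$ along a sequence $\delta\to0$. Very large constants near ties are therefore inherent in logarithmic regret on every instance.

\section{Conclusion and Discussion}

We have shown that, on every instance of BMMFA, not knowing the distributions costs only $O(\ln T)$, even against an adaptive policy, and that this order is optimal. The term $\gamma\sqrt T$ that separates the reward from the LP value is lost by informed policies as well. We have also determined, up to $\sqrt{\ln T}$, the price in worst-case regret of a guarantee that holds on every instance.

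Several questions remain. We do not know whether the case $B\approx T/L$ of our guarantees can be obtained with the dependence on $n$ and $m$ of~\cite{HIS}. The optimal coefficient of $\ln T$ on instances with several dual optima is also left open. Finally, Lemma~\ref{lem:blocks} uses the freedom to assign each item separately, and Lemma~\ref{lem:gauss} uses independence within a round. Our proof therefore does not cover the matroid constraints considered in~\cite{HIS}, or correlated values.

\begin{thebibliography}{99}
\bibitem{AD} S.~Agrawal and N.~R. Devanur. Bandits with concave rewards and convex knapsacks. In \emph{EC}, 2014.
\bibitem{BKS} A.~Badanidiyuru, R.~Kleinberg, and A.~Slivkins. Bandits with knapsacks. \emph{Journal of the ACM}, 65(3), 2018.
\bibitem{BX} S.~R. Balseiro and S.~Xia. Uniformly bounded regret in dynamic fair allocation. arXiv:2205.12447, 2022.
\bibitem{Bolthausen} E.~Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Annals of Probability}, 10(3), 1982.
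\bibitem{BW} P.~Bumpensanti and H.~Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. \emph{Management Science}, 66(7), 2020.
\bibitem{MNL} Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836, 2026.
\bibitem{FJ} A.~Flajolet and P.~Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.
\bibitem{HIS} T.~Harada, S.~Ito, and H.~Sumita. Bandit max-min fair allocation. In \emph{ECML PKDD}, pages 380--397, 2025. arXiv:2505.05169.
\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49(4), 1952.
\bibitem{KS} Y.~Kawase and H.~Sumita. Online max-min fair allocation. In \emph{SAGT}, 2022.
\bibitem{LR} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1), 1985.
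\bibitem{LSY} X.~Li, C.~Sun, and Y.~Ye. The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks. In \emph{ICML}, 2021.
\bibitem{MS} O.~L. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. \emph{SIAM Journal on Control and Optimization}, 25(3), 1987.
\bibitem{SS} K.~A. Sankararaman and A.~Slivkins. Bandits with knapsacks beyond the worst case. In \emph{NeurIPS}, 2021.
\bibitem{SZ} B.~Schiffer and S.~Zhang. Improved regret bounds for online fair division with bandit learning. In \emph{AAAI}, 2025.
\bibitem{VB} A.~Vera and S.~Banerjee. The Bayesian prophet: A low-regret framework for online decision making. \emph{Management Science}, 67(3), 2021.
\bibitem{WZL} Z.~Wang, Z.~Zhang, and S.~Li. Optimal algorithm for max-min fair bandit. In \emph{ICML}, 2025.
\bibitem{YKAI} H.~Yamada, J.~Komiyama, K.~Abe, and A.~Iwasaki. Learning fair division from bandit feedback. arXiv:2311.09068, 2023.
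\end{thebibliography}

\appendix

\section{Proof of the Gaussian Comparison}\label{app:gauss}

We prove Lemma~\ref{lem:gauss} by the martingale form of Lindeberg's method; see, for example,~\cite{Bolthausen}. The point specific to our setting is that each value affects only one coordinate of $Y$. The coordinates can therefore use up their variances at different, adaptively chosen speeds.

Reveal the allocated values one at a time, in steps $j=1,\dots,mT$ ordered by round and item. Let $\E_j$ denote expectation conditional on everything before step $j$, including the current allocation. Suppose that step $j$ reveals $v^t_{ie}$ with $i\in A_c$. It adds $X_j=\pi_i(v^t_{ie}-\mu_{ie})$ to $Y_c$, and it adds the predictable amount $\kappa_j=\pi_i^2\sigma_{ie}^2$ to $S_c(N)$. Let $\beta=\max_i\pi_i$. By independence, $\E_jX_j=0$ and $\E_jX_j^2=\kappa_j$, and clearly $|X_j|\le\beta$. Let $Y^j$ and $S^j$ be the partial sums after step $j$, and put
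\[
d^j_c=(d_c-S^j_c)_++\beta^2,\qquad \Psi_j=\Gamma_h(Y^j,d^j).
\]
By~\eqref{eq:GammaLip}, $\Psi_0$ is within $k\beta$ of $\Gamma_h(0,d)$, and $\Psi_{mT}$ is within $k\beta$ of $\Gamma_h(Y,(d-S(N))_+)$.

Fix a step $j$ with block $c$. Let $\kappa'_j=d^{j-1}_c-d^j_c\in[0,\kappa_j]$, and let $\chi(\tau)=\Gamma_h(Y^{j-1}+\tau\mathbf e_c,d^j)$, where $\mathbf e_c$ is the $c$-th unit vector. Both are determined before step $j$, and
\[
\Psi_j=\chi(X_j),\qquad \Psi_{j-1}=\E_j\,\chi\bigl(\sqrt{\kappa_j'}\,Z_1\bigr).
\]
The function $\chi$ is the convolution of a concave $1$-Lipschitz function with the density of $\mathcal N(0,d^j_c)$. So it is concave and $1$-Lipschitz, and $|\chi'''|\le\E|Z_1^2-1|/d^j_c\le2/d^j_c$. There are three cases.
\begin{enumerate}
\item If $\kappa'_j=\kappa_j$, then $X_j$ and $\sqrt{\kappa_j}Z_1$ have the same first two conditional moments. Their third absolute moments are at most $\beta\kappa_j$ and $2\beta\kappa_j$. Taylor's theorem and $\kappa_j\le\beta^2\le d^j_c$ give
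\[
|\E_j\Psi_j-\Psi_{j-1}|\le\frac{\beta\kappa_j}{d^j_c}\le2\beta\ln\frac{d_c^{j-1}}{d_c^j}.
\]
On every sample path, these bounds sum to at most $2k\beta\ln(1+\|d\|/\beta^2)$.
\item If $0=\kappa'_j<\kappa_j$, then $\E_j\Psi_j\le\chi(0)=\Psi_{j-1}$ by concavity.
\item If $0<\kappa'_j<\kappa_j$, then $\E_j\Psi_j\le\chi(0)\le\Psi_{j-1}+\beta$. This occurs at most once per block.
\end{enumerate}
Summing over $j$ and taking expectations proves (a).

For (b), replace $X_j$ and $\kappa_j$ by zero from the first step at which $S^j\le d$ would fail. This modification is predictable, and every step of the modified process falls under the first case. Let $\tilde Y$ be its final value. By monotonicity of $\Gamma_h$, the modified $\Psi_{mT}$ is at most $h(\tilde Y)$. Hence
\[
\E\,h(\tilde Y)\ge\Gamma_h(0,d)-k\beta-2k\beta\ln(1+\|d\|/\beta^2).
\]
Finally, $\tilde Y\ne Y$ with probability at most $1/T$, and $|h(Y)-h(\tilde Y)|\le mT\beta$ always. This proves (b). \qed

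\end{document}
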